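# Late bursts and infinite mean settling time in fully distributed adaptive consensus under isotropic multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves a limit on the convergence speed of adaptive consensus protocols for linear agents with common noise $\nu x_i\,dw$. It covers every time-invariant $C^1$ protocol whose adaptation stops at consensus, whose linearized feedback is polynomial in the gains, and which reaches consensus with convergent gains when the noise is absent. For every $\nu>0$ and almost every initial condition whose gains leave the network unstable, the disagreement exceeds any prescribed level at a large time $t$ with probability at least of order $t^{-2}$. It exceeds that level after time $t$ with probability at least of order $t^{-1}$. Hence the mean settling time is infinite and no moment converges exponentially. The agent matrices and the graph are otherwise arbitrary, and the standard fully distributed protocols for directed and undirected topologies are included. Matching upper bounds for scalar agents on directed stars show that both exponents are optimal.

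**Index Terms:** stochastic multi-agent system, fully distributed consensus, adaptive gain, settling time, bursting.

## I. Introduction

The coupling gain needed to synchronize unstable agents depends on the Laplacian spectrum, which no single agent knows. Fully distributed protocols avoid this difficulty by letting each agent raise its gain while it observes a disagreement. Such protocols were developed for undirected graphs in [2], [3]. They were extended to directed graphs in [4], [5] by means of an auxiliary state-dependent gain.

Hou, Zong and He [1] studied these designs for agents with multiplicative noise. Their theorems for time-invariant protocols assert mean square (m.s.) and almost sure (a.s.) consensus without a rate. They obtain an exponential rate on undirected graphs after inserting a weight $e^{\gamma t}$ into the adaptive law. This leaves open how fast the time-invariant protocols converge, and whether a better time-invariant design could replace the weight. The noise-free theory is encouraging, since the limit gain of an adaptive stabilizer is typically stabilizing [6], [7].

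Several earlier phenomena are related to this question. Persistent perturbations cause bursts in adaptive systems that lack excitation [8], [9]. In on-off intermittency, a parameter fixed at a stability threshold produces quiet periods with a power-law distribution [10]. Self-tuning towards criticality and power-law transients have been reported for particular adaptive control models [11], [12]. In the present problem the noise vanishes at consensus, no parameter is tuned to a threshold, and the gains need not forget the past. To our knowledge, no lower bound valid for a whole class of protocols was known in this setting.

We treat the model of [1] with noise matrix $\nu I_n$. The contributions are the following.

i) Consider any regular protocol (Definition 2.1) that converges without noise. For almost all initial data with destabilizing initial gains, its m.s. error is at least of order $t^{-2}$ and its mean settling time is infinite (Theorem 4.1). Neither redesign within this class nor centralized information removes the obstruction.

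ii) The result applies to the time-invariant protocols of [1] on all graphs for which they were proposed. For the weighted protocol, in an explicit range of weights and initial gains, the m.s. exponent cannot exceed $\gamma$ (Theorem 4.2).

iii) For scalar agents on directed stars, the orders $t^{-2}$ and $t^{-1}$ are attained (Theorem 5.1).

Section II formulates the problem and Section III gives two auxiliary lemmas. Section IV proves the lower bounds, Section V proves their sharpness, and Section VI concludes.

**Notations:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced norm. The largest real part of an eigenvalue of $X$ is $\alpha(X)$, and $\langle s\rangle=1+s$. The letters $K$ and $\kappa$ denote large and small positive constants, independent of time, which may change from line to line.

## II. Problem Formulation

Consider $N\ge2$ agents
$$dx_i=(Ax_i+Bu_i)\,dt+\nu x_i\,dw, \tag{1}$$
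where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $\nu>0$, and $w$ is a scalar standard Brownian motion. The graph has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Put $\xi_i=\sum_ja_{ij}(x_i-x_j)$. The disagreement is
$$y=\mathrm{col}(x_2-x_1,\dots,x_N-x_1)\in\mathbb R^d,\qquad d=n(N-1).$$

The protocols of [1] use a solution $P>0$ of
$$A^\top P+PA-PBB^\top P+\nu^2P+I_n=0. \tag{2}$$
They have the form
$$u_i=-\rho(c_i,\xi_i^\top P\xi_i)B^\top P\xi_i,\qquad \dot c_i=e^{\gamma t}|B^\top P\xi_i|^2,\qquad c_i(0)>0, \tag{3}$$
with one of two gain functions:

- **(D)** $\rho(c,\sigma)=k_1c\,(k_2+\sigma/c)^\mu$, where $k_1,k_2>0$ and $\mu\ge1$, for directed graphs;
- **(U)** $\rho(c,\sigma)=c$, for undirected graphs.

We study a larger class.

**Definition 2.1.** A protocol is *regular* if it has the form
$$u=\mathcal K(c,y)y,\qquad \dot c=\mathcal H(c,y)y, \tag{4}$$
where $c$ ranges over an open set $\mathcal O\subset\mathbb R^q$, the matrix functions $\mathcal K,\mathcal H$ are $C^1$ on $\mathcal O\times\mathbb R^d$, and $\mathcal K(c,0)$ is polynomial in $c$.

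Protocol (3) with $\gamma=0$ is regular. The definition also allows edge gains, matrix gains, nonmonotone adaptation and centralized feedback. The closed loop is
$$dy=\big(G(c,y)+\tfrac{\nu^2}{2}I\big)y\,dt+\nu y\,dw,\qquad \dot c=\mathcal H(c,y)y, \tag{5}$$
where $G$ is $C^1$ and $M(c):=G(c,0)$ is polynomial. Define
$$\lambda(c)=\alpha(M(c)).$$
This is the top a.s. Lyapunov exponent of the linearized network with its gains frozen at $c$. Thus $\lambda(c(0))>0$ means that the initial gains leave the network unstable.

**Assumption 2.1.** There is $\theta>0$ such that every solution of
$$\dot y=(G(c,y)+\theta I)y,\qquad \dot c=\mathcal H(c,y)y \tag{6}$$
exists on $[0,\infty)$ and converges to a point of $\mathcal O\times\{0\}$.

For $\theta=\nu^2/2$, system (6) is the closed loop with the noise switched off. The assumption therefore holds whenever the protocol achieves noise-free consensus with convergent gains.

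**Definition 2.2.** For $r>0$, the *settling time* is $\mathcal T_r=\sup\{t\ge0:|y(t)|\ge r\}$, with $\sup\emptyset=0$.

Initial data are deterministic. Events and expectations involving $y(t)$ are restricted to paths on which the solution exists up to time $t$. The lower bounds therefore need no nonexplosion theorem.

## III. Auxiliary Results for the Closed-Loop Stochastic System

Let $\omega$ be continuous with $\omega(0)=0$. The solution *driven by $\omega$* is defined by
$$y=e^{\omega}z,\qquad \dot z=G(c,y)z,\qquad \dot c=\mathcal H(c,y)y. \tag{7}$$
By Itô's formula, $\omega=\nu w$ gives the solution of (5). The path $\omega(s)=\theta s$ gives the solution of (6), which we call the *reference orbit*.

Schur triangularization gives, for every $d\times d$ matrix $X$ and $s\ge0$,
$$\|e^{Xs}\|\le e^{\alpha(X)s}\sum_{j<d}\frac{(2\|X\|s)^j}{j!}. \tag{8}$$

Let $\mathcal S=\{c\in\mathbb R^q:\lambda(c)<0\}$. For $c\in\partial\mathcal S$, let $\Pi(c)\neq0$ be the spectral projection of $M(c)$ for its eigenvalues on the imaginary axis. Call $c$ *ordinary* if the rank of $\Pi$ is constant near $c$ in $\partial\mathcal S$. Near such a point in $\partial\mathcal S$, the other eigenvalues stay uniformly away from the axis and $\Pi$ is continuous. Hence the set
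$$\mathcal B=\{(c,y):c\in\partial\mathcal S,\ \text{and either $c$ is not ordinary or }\Pi(c)y=0\}$$
is closed.

For a fixed $\theta>0$, let $\mathcal D$ be the set of initial data with $\lambda(c(0))>0$ whose reference orbit reaches $\mathcal S\times\mathbb R^d$ at some time $T$ without meeting $\mathcal B$ on $[0,T]$.

**Lemma 3.1.** The set $\mathcal D$ is open. Under Assumption 2.1, it has full Lebesgue measure in $\{(c,y)\in\mathcal O\times\mathbb R^d:\lambda(c)>0\}$.

*Proof.* Openness follows from continuous dependence.

The sets $\mathcal S$ and $S_j=\{c\in\partial\mathcal S:\operatorname{rank}\Pi(c)=j\}$ are semialgebraic. So is the condition $\Pi(c)y=0$, since it says that $p(M(c))y=0$ for some monic Hurwitz polynomial $p$ of degree $d$. Every nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ [13, Sec. 2.8]. Thus $\dim\partial\mathcal S\le q-1$. The non-ordinary points lie in $\bigcup_j(\overline{S_j}\setminus S_j)$, which has dimension at most $q-2$. Also $\dim\ker\Pi(c)\le d-1$.

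It follows that $\mathcal B$ is a finite union of manifolds of dimension at most $q+d-2$. The flow of (6) is $C^1$, so the initial data whose orbit meets $\mathcal B$ form a null set.

We next use a center-stable manifold argument, as in [7]. If $\lambda(b)\ge0$, the linearization of (6) at $(b,0)$ has an eigenvalue with real part at least $\theta$. By [14, Thm. III.7], the points whose forward orbit stays in a suitable neighborhood of $(b,0)$ lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover these equilibria. Any orbit converging to one of them lies in one of the discs at some integer time. The corresponding initial data therefore form a null set.

By Assumption 2.1, almost every reference orbit thus enters $\mathcal S\times\mathbb R^d$ and avoids $\mathcal B$. ∎

For $0<\delta\le1$, put $\chi_j(s)=(1+s/\delta)^{-j}$. Then
$$\langle s\rangle^i\chi_j(s)\le\chi_{j-i}(s)\quad(i\ge0),\qquad \int_s^\infty\chi_j\le\delta\chi_{j-1}(s)\quad(j\ge2). \tag{9}$$
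Let $\mathcal W_t$ be the set of paths satisfying
$$\omega(s)\le1+\log\chi_{3d+4}(s)-3s/\sqrt t,\qquad 0\le s\le t.$$
The next estimate is of the type developed for Brownian bridges in [15].

**Lemma 3.2.** Fix $\delta$ and let $\omega=\nu w$. There is $\kappa>0$ such that, for all large $t$ and all $a\in[4\sqrt t,9\sqrt t]$,
$$\mathbb P\big(\omega\in\mathcal W_t,\ a\le-\omega(t)<a+1\big)\ge\kappa/t.$$

*Proof.* The density of $-\omega(t)$ on $[a,a+1]$ is at least $\kappa t^{-1/2}$. Given $\omega(t)=-a'$ with $a'\ge4\sqrt t$, write
$$\omega(s)=-a's/t+(1-s/t)\tilde\omega(v),\qquad v=ts/(t-s),$$
where $\tilde\omega$ has the law of $\nu w$. Put $\beta=-\log\chi_{3d+4}$. For $\omega\in\mathcal W_t$ it suffices that
$$\tilde\omega(v)\le(1+v/t)(1-\beta(s))+v/\sqrt t\qquad\text{for all }v\ge0.$$
Since $s\le\min(v,t)$, for large $t$ the right side is at least $1-\beta(v)+\eta v$, where $\eta=1/(2\sqrt t)$. It is therefore enough that $Y(v)=1+\eta v-\tilde\omega(v)$ stay above $\beta(v)$.

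The process $Y$ stays positive with probability $1-e^{-2\eta/\nu^2}\ge\kappa t^{-1/2}$. Conditioned on this event, it is a diffusion with drift
$$\eta\coth(\eta Y/\nu^2)\ge\nu^2/Y.$$
By comparison, it dominates a three-dimensional Bessel process started at $1$ and run at speed $\nu^2$.

That Bessel process eventually exceeds $v^{1/3}$ a.s. [16], while $\beta$ grows logarithmically. Moreover, for any $v_0>0$, its law at time $v_0$ on the event of staying above $\beta$ until then has a positive density on $(\beta(v_0),\infty)$. By the Markov property, it stays above $\beta$ forever with positive probability. This probability does not depend on $t$. Multiplying the three bounds proves the lemma. ∎

## IV. Convergence Limits of Adaptive Consensus Control

### A. A lower bound for all regular protocols

**Theorem 4.1.** Apply a regular protocol to (1). For every initial datum in $\mathcal D$ and every $r>0$, there is $\kappa>0$ such that, for all large $t$,
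$$\mathbb P(|y(t)|\ge r)\ge\frac{\kappa}{t^2},\qquad \mathbb P(\mathcal T_r>t)\ge\frac{\kappa}{t}. \tag{10}$$
Consequently,
$$\mathbb E\,\mathcal T_r=\infty,\qquad \liminf_{t\to\infty}t^2\,\mathbb E|y(t)|^p>0\quad\text{for every }p>0.$$
Under Assumption 2.1, these conclusions hold on an open set of full measure among the initial data $(c(0),y(0))$ with $\lambda(c(0))>0$.

*Proof.* We construct the noise in three pieces. The first brings the gains near $\partial\mathcal S$. The second suppresses the disagreement, which nearly freezes the gains. The third brings the disagreement back.

Let $p^0=(c^0,y^0)$ be the reference orbit, and let $T$ be as in the definition of $\mathcal D$. Choose $Z_0\in(0,T)$ with $\lambda(c^0(Z_0))>0$. Then choose $\epsilon\in(0,1]$ such that:

- the closed $\epsilon$-neighborhood $\mathcal C$ of $c^0([0,T])$ lies in $\mathcal O$;
- $\lambda>0$ within distance $\epsilon$ of $c^0(Z_0)$, and $\lambda<0$ within distance $\epsilon$ of $c^0(T)$;
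- the closed $\epsilon$-neighborhood $\mathcal N$ of $p^0([0,T])$ does not meet $\mathcal B$.

Constants $K$ below do not depend on $\delta$, $t$ or the chosen paths. We first fix $\delta$ small and then take $t$ large.

*Step 1: A Lipschitz family of starting points.* Let $Z\in[Z_0,T]$ and $\phi\in C[0,1]$ with $\phi(0)=0$. Denote by $p_\phi(Z)=(c_\phi(Z),y_\phi(Z))$ the state at time $Z$ of the solution driven by
$$s\mapsto\theta s+\nu\sqrt Z\,\phi(s/Z). \tag{11}$$
For $\phi=0$ this state is $p^0(Z)$. In the time variable $s/Z$, the right side of (7) is locally Lipschitz in $(Z,c,z)$, uniformly over $\|\phi\|_\infty\le1$. Gronwall's inequality gives $\epsilon_0>0$ such that, whenever $\|\phi\|_\infty\le\epsilon_0$,
$$|p_\phi(Z)-p^0(Z)|\le\epsilon/4,\qquad |p_\phi(Z)-p_\phi(Z')|\le K|Z-Z'|. \tag{12}$$

*Step 2: Freezing the gains.* Fix paths $\phi,\omega$ with
$$\|\phi\|_\infty\le\epsilon_0,\qquad \omega\in\mathcal W_t,\qquad 6\sqrt t\le-\omega(t)\le7\sqrt t. \tag{13}$$
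For each $Z$, restart the clock and consider the solution from $p_\phi(Z)$ driven by $\omega$. By (8), there is $K_0\ge1$ such that
$$\|e^{M(b)s}\|\le K_0\langle s\rangle^d\qquad\text{if }b\in\mathcal C,\ \lambda(b)\le0,\ s\ge0. \tag{14}$$
Put $K_1=K_0(\max_{[0,T]}|y^0|+3)$. Call a solution *tame* on $[0,t']$, where $t'\le t$, if it exists there and satisfies
$$|c(s)-c(0)|\le\epsilon/4,\qquad |z(s)|\le K_1\langle s\rangle^d. \tag{15}$$

A tame solution has $|y(s)|\le3K_1\chi_{2d+4}(s)e^{-s/\sqrt t}$. It therefore stays in a fixed compact set, on which $G$ and $\mathcal H$ are Lipschitz. Put $b=c(t')$ and $\Delta(s)=G(c(s),y(s))-M(b)$. Integrating $|\dot c|\le K|y|$ from $s$ to $t'$ gives
$$|c(s)-b|\le K\delta\chi_{2d+3}(s)e^{-s/\sqrt t},\qquad \|\Delta(s)\|\le K\chi_{2d+3}(s)e^{-s/\sqrt t}. \tag{16}$$
If $\lambda(b)\le0$, variation of constants in $\dot z=M(b)z+\Delta z$ gives
$$|z(s)|\le K_0\langle s\rangle^d(|z(0)|+K\delta).$$
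Also $|c(s)-c(0)|\le K\delta$. For small $\delta$, both inequalities in (15) are thus strict whenever the solution is tame and $\lambda(b)\le0$.

Now compare two solutions that are tame on $[0,t]$, the first having $\lambda(b)\le0$. Put
$$U=\sup_s\langle s\rangle^{-2d-1}|z-z'|,\qquad V=\sup_s|c-c'|.$$
Then $|y-y'|\le3\chi_{d+3}U$ and $|\dot c-\dot c'|\le K(|y|V+|y-y'|)$. Moreover,
$$\tfrac{d}{ds}(z-z')=(M(b)+\Delta)(z-z')+\big(G(c,y)-G(c',y')\big)z'.$$
Using (9) and (14)–(16), we obtain
$$U\le K\big(|z(0)-z'(0)|+V+\delta U\big),\qquad V\le|c(0)-c'(0)|+K\delta(U+V).$$
Write $b(Z)$ for the gain at time $t$. For small $\delta$, these inequalities and (12) imply
$$|b(Z)-b(Z')|\le K|Z-Z'|. \tag{17}$$

*Step 3: Placing the frozen gains near the boundary.* Let $J$ be the set of $Z$ whose solution is tame on $[0,t]$ with $\lambda(b(Z))<0$. By the strictness just proved, $J$ is relatively open in $[Z_0,T]$. For $Z=T$, every gain allowed by (15) lies in $\mathcal S$. Continuation in $t'$ therefore shows that $T\in J$.

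Let $Z^*=\inf\{Z:[Z,T]\subset J\}$. By compactness and continuous dependence, the solution for $Z^*$ is tame and $b^*:=b(Z^*)\in\overline{\mathcal S}$. A tame solution for $Z_0$ ends at a gain with $\lambda>0$, so $Z^*>Z_0$. Since $J$ is open, $b^*\in\partial\mathcal S$. Furthermore $|b^*-b(T)|\ge\epsilon/2$, so (17) gives $T-Z^*\ge1/K$.

The point $(b^*,y_\phi(Z^*))$ belongs to the fixed compact set $\mathcal N\cap(\partial\mathcal S\times\mathbb R^d)$, which avoids $\mathcal B$. Hence there are constants $g,a_0>0$, depending only on this set, with two properties. Every eigenvalue of $M(b^*)$ off the imaginary axis has real part at most $-3g$, and
$$|\Pi(b^*)y_\phi(Z^*)|\ge3a_0.$$
For $b$ near the gains in this compact set, let $\Pi(b)$ be the spectral projection for the eigenvalues with real part greater than $-g$. On a fixed neighborhood, this projection is Lipschitz and the remaining eigenvalues have real part at most $-2g$.

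The trace of $M(b^*)\Pi(b^*)$ is zero, so $\operatorname{tr}(M(b)\Pi(b))\ge-K|b-b^*|$. If $\lambda(b)\le0$, all eigenvalues of $M(b)\Pi(b)$ have nonpositive real parts. Each of these real parts is then at least $-K|b-b^*|$. This argument allows Jordan blocks.

By (8), (12) and (17), there is therefore a constant $\eta_0>0$ with the following property. For large $t$ and
$$Z\in[Z^*,\,Z^*+\eta_0/\sqrt t], \tag{18}$$
the matrices $M=M(b(Z))$ and $\Pi=\Pi(b(Z))$ satisfy, for $s\ge0$,
$$\|e^{-Ms}\Pi\|\le K\langle s\rangle^de^{s/(4\sqrt t)},\qquad \|e^{Ms}(I-\Pi)\|\le Ke^{-gs},\qquad |\Pi z(0)|\ge2a_0. \tag{19}$$
Since
$$e^{-Mt}\Pi z(t)=\Pi z(0)+\int_0^te^{-Ms}\Pi\Delta(s)z(s)\,ds,$$
the bounds (15), (16) and (19) give
$$|e^{-Mt}\Pi z(t)|\ge2a_0-K\delta\ge a_0. \tag{20}$$

*Step 4: The return.* Fix $Z$ as in (18). Put $b=b(Z)$, $y_1=e^{\omega(t)}z(t)$ and $\tau=t+T-Z$. Define
$$\bar z(s)=e^{Ms}y_1,\qquad \ell=|\bar z(\tau)|.$$
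By (14) and (15), $\ell\le Kt^{2d}e^{\omega(t)}$. By (19) and (20),
$$a_0e^{\omega(t)}\le|e^{-M(t+\tau)}\Pi\bar z(\tau)|\le Kt^de^{\sqrt t/2}\ell.$$
For large $t$ it follows that
$$5\sqrt t\le-\log\ell\le8\sqrt t,\qquad |y_1|\le e^{\tau/\sqrt t}\ell.$$
Split $\bar z$ by $\Pi$ and $I-\Pi$, and use (19) with $g\ge1/\sqrt t$. This gives
$$|\bar z(\tau-v)|\le K\langle v\rangle^de^{v/\sqrt t}\ell,\qquad 0\le v\le\tau. \tag{21}$$

Restart the clock at $(b,y_1)$ and drive the system by an independent copy $\omega_2$ of $\nu w$. The reversed path $\hat\omega(v)=\omega_2(\tau-v)-\omega_2(\tau)$ has the same law on $[0,\tau]$. By Lemma 3.2, with probability at least $\kappa/t$,
$$\hat\omega\in\mathcal W_\tau,\qquad 1\le e^{\omega_2(\tau)}\ell<e. \tag{22}$$
On this event, $e^{\omega_2(\tau-v)}\ell\le9\chi_{3d+4}(v)e^{-2v/\sqrt t}$.

Follow the new solution for as long as $|z-\bar z|\le\ell/2$ and $|c-b|\le\epsilon/4$. At time $s=\tau-v$, inequality (21) and integration of $|\dot c|\le K|y|$ give
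$$|y|\le K\chi_{2d+4}(v)e^{-v/\sqrt t},\qquad |c-b|\le K\delta\chi_{2d+3}(v)e^{-v/\sqrt t}.$$
Hence $\|G(c,y)-M\|\le K\chi_{2d+3}(v)e^{-v/\sqrt t}$. Variation of constants, with (14) and (21), yields
$$|z(s)-\bar z(s)|\le K\ell\int_{\tau-s}^{\tau}\langle v\rangle^{2d}\chi_{2d+3}(v)\,dv\le K\delta\ell.$$
For small $\delta$, both imposed bounds improve strictly. The solution therefore exists up to time $\tau$, and (22) gives $1/2\le|y(\tau)|\le5$.

The three pieces have total length $Z+t+\tau=T+2t$, whatever the value of $Z$. Return to the original clock. For a fixed large $K_2$, let $E(s)$ be the event
$$c(s)\in\mathcal C,\qquad \tfrac12\le|y(s)|\le5,\qquad |y(s-v)|\le K_2/\langle v\rangle\quad(0\le v\le s/3).$$
We have shown that (13), (18) and (22) imply $E(T+2t)$.

*Step 5: The probability of a burst.* Let $f(Z,\phi,\omega)$ be the probability of $E(T+2t)$ when the first two noise pieces are (11) and $\omega$, and the third is Brownian. Under (13), Step 4 gives
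$$\int_{Z_0}^Tf(Z,\phi,\omega)\,dZ\ge\kappa t^{-3/2}.$$
Now let $\phi$ and $\omega/\nu$ be independent standard Brownian motions. For each fixed $Z$, Brownian scaling, independence of increments and the Cameron–Martin formula give
$$\mathbb P(E(T+2t))=\mathbb E\Big[\exp\Big(-\frac{\theta\sqrt Z}{\nu}\phi(1)-\frac{\theta^2Z}{2\nu^2}\Big)f(Z,\phi,\omega)\Big].$$
The exponential is bounded below under (13). Summing Lemma 3.2 over $\lfloor\sqrt t\rfloor$ unit intervals shows that (13) has probability at least $\kappa t^{-1/2}$. Integrating over $Z$, we conclude that
$$\mathbb P(E(s))\ge\kappa s^{-2}\qquad\text{for all large }s. \tag{23}$$

*Step 6: Arbitrary levels and the settling time.* Put $L=\max(0,\log(4r))$. There is $t_r>0$ with the following property. From any state in $\mathcal C\times\{1/2\le|y|\le5\}$, every path with $\omega\le L+1$ on $[0,t_r]$ gives a solution on that interval with $|z(t_r)|\ge1/4$. If also $\omega(t_r)\ge L$, then $|y(t_r)|\ge r$. These paths have a fixed positive probability, so (23) proves the first inequality in (10).

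For $s,s'\in[t,3t/2]$ with $s'-s\ge2K_2$, the event $E(s')$ forces $|y(s)|<1/2$. Thus $E(s)$ and $E(s')$ are disjoint. Summing over at least $\kappa t$ such times proves the second inequality. The remaining assertions follow from (10) and Lemma 3.1. ∎

**Remark 4.1.** The order $t^{-2}$ is a product of three factors. The gains stop within $t^{-1/2}$ of the stability boundary, which costs $t^{-1/2}$. The noise suppresses the error for a time $t$, which costs another $t^{-1/2}$. The return occurs in a prescribed unit interval, which costs $t^{-1}$. None of these exponents depends on $n$, $N$ or the graph. The proof uses only the form (5), so it also applies to adaptive stabilizers of a single plant whose closed loop has that form.

### B. Fully distributed protocols with directed and undirected topologies

For the gain (D), direct calculation using the convexity of $s\mapsto(k_2+s)^\mu$ gives
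$$\rho\ge k_1k_2^{\mu-1}(k_2c+\sigma),\qquad \partial_c\rho\le k_1k_2^\mu,\qquad \sigma\partial_\sigma\rho\le\mu\big(\rho(c,\sigma)-\rho(c,0)\big). \tag{24}$$

**Theorem 4.2.** Let $P>0$ solve (2), and apply (3) to (1).

(I) Let $\gamma=0$. Use (D) on a directed graph with a spanning tree, or (U) on a connected undirected graph. Then the conclusions of Theorem 4.1 hold for almost every initial datum with $\lambda(c(0))>0$.

(II) Use (U) on a connected undirected graph, with $0<\gamma<2\nu^2+1/\lambda_{\max}(P)$. Then, for almost every initial datum with $\lambda(c(0))>-\gamma/2$,
$$\mathbb E|y(t)|^2\ge\kappa\,t^{-2}e^{-\gamma t}\qquad\text{for all large }t.$$

*Proof.* We verify Assumption 2.1 with Lyapunov functions of the kind used in [1], [3]–[5]. Consider $\dot x_i=\bar Ax_i+Bu_i$ under (3) with $\gamma=0$, where
$$\bar A^\top P+P\bar A-PBB^\top P\le-\varepsilon I_n\qquad\text{for some }\varepsilon>0. \tag{25}$$
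Write $\zeta_i=B^\top P\xi_i$, $\sigma_i=\xi_i^\top P\xi_i$ and $\rho_i=\rho(c_i,\sigma_i)$. Then $u_i=-\rho_i\zeta_i$ and $\dot c_i=|\zeta_i|^2$.

In the directed case, order the nodes so that
$$\mathcal L=\begin{bmatrix}\mathcal L_{11}&0\\ \mathcal L_{21}&\mathcal L_{22}\end{bmatrix}.$$
Here $\mathcal L_{11}$ belongs to the strongly connected root component, and $\mathcal L_{22}$, if present, is a nonsingular M-matrix.

Let $(\pi_i)$ be a positive left null vector of $\mathcal L_{11}$. On the root component $\sum\pi_i\zeta_i=0$, so the origin lies in the convex hull of the root inputs. With all sums taken over that component, it follows that
$$\sum_i\pi_iu_i^\top\sum_ja_{ij}(u_i-u_j)=\tfrac12\sum_{i,j}\pi_ia_{ij}|u_i-u_j|^2\ge\kappa\sum_i|u_i|^2.$$
There is a positive diagonal $S$ with $S\mathcal L_{22}+\mathcal L_{22}^\top S>0$ [5, Lemma 2]. Take the remaining weights $\pi_i$ from a sufficiently small multiple of $S$. Young's inequality then gives a constant $\beta_0>0$ with
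$$u^\top(\operatorname{diag}(\pi)\mathcal L\otimes I_m)u\ge\beta_0|u|^2.$$

Let $V=\sum_i\pi_i\int_0^{\sigma_i}\rho(c_i,s)\,ds$. By (24), the derivative of the $i$th integral with respect to $c_i$ is at most $k_2\rho_i$. Hence
$$\dot V\le-\varepsilon\sum_i\pi_i\rho_i|\xi_i|^2+\sum_i\big[(1+k_2)\pi_i\rho_i-2\beta_0\rho_i^2\big]\dot c_i.$$
Each bracket is bounded above, and it is negative once $c_i$ exceeds a fixed value. The time integral of the last sum is therefore bounded above. Since $\rho(c_i,s)\ge k_1k_2^\mu c_i(0)$, the vector $\xi$ is bounded and square integrable. Thus the solution is global, the gains converge, and $\dot\xi$ is bounded. Consequently $\xi\to0$, and hence $y\to0$.

In the undirected case, $V=x^\top(\mathcal L\otimes P)x$ satisfies
$$\dot V\le-\varepsilon x^\top(\mathcal L\otimes I_n)x+\sum_i\big(1/\lambda_2(\mathcal L)-2c_i\big)\dot c_i,$$
and the same argument applies.

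For (I), take $\theta=\nu^2/2$ and $\bar A=A$. Equation (2) implies (25).

For (II), the variables $e^{\gamma t/2}x_i$ obey (1) with $A+\frac\gamma2I$ in place of $A$, under the unweighted protocol. Their frozen exponent is $\lambda(c)+\gamma/2$. System (6) corresponds to $\bar A=A+(\gamma/2+\theta-\nu^2/2)I$. The left side of (25) is then $-I+(\gamma+2\theta-2\nu^2)P$, which is negative definite for small $\theta>0$. Apply Theorem 4.1 to $e^{\gamma t/2}y$. ∎

**Remark 4.2.** For (3), the spectrum of $M(c)$ is the union of the spectra of $A-\frac{\nu^2}2I-\varsigma BB^\top P$, where $\varsigma$ ranges over the nonzero eigenvalues of $\operatorname{diag}(\rho(c_i,0))\mathcal L$. Suppose $\alpha(A)>\nu^2/2$. For any fixed bound on the initial gains, a sufficiently long undirected path then has $\lambda(c(0))>0$. A designer who does not know the graph cannot exclude this case.

**Remark 4.3.** For $\gamma=1/\lambda_{\max}(P)$, the proof of [1, Thm. IV.4] gives the m.s. exponent $1/\lambda_{\max}(P)$. Part (II) shows that this exponent is exact for the initial data it covers.

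## V. An Example Attaining the Bounds

Let $n=m=1$ and $B\ne0$. Consider a directed star in which agent $1$ has no neighbors and each agent $i\ge2$ observes only agent $1$, with weight $a_{i1}>0$. The frozen exponent of follower $i$ is
$$\lambda^{(i)}(c_i)=A-\tfrac{\nu^2}{2}-a_{i1}B^2P\rho(c_i,0).$$

**Theorem 5.1.** In this network, apply (3) with $\gamma=0$ and either (D) or (U). For every initial datum, the solution is global. For every $r>0$ there is $K$ such that
$$\mathbb E|y(t)|^2\le K/t^2,\qquad \mathbb P(\mathcal T_r>t)\le K/t,\qquad t\ge1.$$
If some follower has $x_i(0)\ne x_1(0)$ and $\lambda^{(i)}(c_i(0))>0$, lower bounds of the same orders hold for all large $t$.

*Proof.* The follower equations are decoupled, so it suffices to treat one follower with $\xi_i(0)\neq0$. The process $|\xi_i|$ is dominated by a geometric Brownian motion. Hence the solution is global and its moments are locally bounded.

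Rescale time by $\nu^2$. Put $\Lambda=\lambda^{(i)}(c_i)/\nu^2$ and $X=\log|\xi_i|+\mathrm{const}$. The constant can be chosen so that
$$dX=(\Lambda-\psi(\Lambda,X))\,dt+dw,\qquad \dot\Lambda=-e^{2X}. \tag{26}$$
Here $\psi$ is a positive multiple of $\rho(c_i,P\xi_i^2)-\rho(c_i,0)$. In case (U), $\psi=0$ and we set $\mu=1$. By (24),
$$\psi\ge0,\qquad \partial_\Lambda\psi\ge0,\qquad \partial_X\psi\le2\mu\psi.$$
Also $\psi\le Ke^{2X}$ for $X\le0$, locally uniformly in $\Lambda$.

Let $h(t,\Lambda_0,X_0)=\mathbb Ee^{2X_t}$. Let the initial data range over a compact rectangle $\mathcal R$ with the given datum in its interior.

*Step 1: Reduction to bounded gains.* The drift of $e^{2X}$ is at most $2(\Lambda+1)e^{2X}$. Thus
$$h(t)\le e^{-t}h(0)+K\int_0^te^{-(t-s)}h_1(s)\,ds,\qquad h_1(s)=\mathbb E\big[e^{2X_s};\,\Lambda_s\ge-\tfrac32\big]. \tag{27}$$
Put $\mathcal A_t=\int_0^te^{2X_s}ds$, so that $\Lambda_t=\Lambda_0-\mathcal A_t$. On the event $\Lambda_t\ge-3/2$ we have $\mathcal A_t\le K$.

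*Step 2: Change of measure.* Let $X$ be a standard Brownian motion from $X_0$ under $\mathbb Q$. The drift in (26) is bounded on $[0,t]$ along every continuous path. By [17, Ch. 7], the law of (26) on $[0,t]$ has density $D$ with respect to $\mathbb Q$, where
$$\log D=\int_0^t(\Lambda-\psi)\,dX-\tfrac12\int_0^t(\Lambda-\psi)^2ds.$$
Integration by parts gives
$$\int_0^t\Lambda\,dX=\Lambda_tX_t-\Lambda_0X_0+\int_0^tXe^{2X}ds.$$
The function $\Psi(\Lambda,X)=\int_{-\infty}^X\psi(\Lambda,X')\,dX'$ is nonnegative and nondecreasing in $\Lambda$. Itô's formula for $\Psi$ therefore gives
$$-\int_0^t\psi\,dX\le K+\mu\int_0^t\psi\,ds.$$

On the event $\Lambda_t\ge-3/2$, we have $(\mu+\Lambda)\psi-\psi^2/2\le Ke^{2X}$ throughout $[0,t]$. Since $\Lambda$ is monotone, $\int_0^t\Lambda^2ds\ge\frac t2\Lambda_{t/2}^2$. Put $\bar X=\max_{[0,t]}X$, which is bounded below by $X_0$. Using $2+\Lambda_t\ge1/2$, we obtain
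$$h_1(t)\le K\,\mathbb E_{\mathbb Q}\Big[e^{K\bar X-(\bar X-X_t)/2}\,e^{-t(\Lambda_0-\mathcal A_{t/2})^2/4};\ \mathcal A_t\le K\Big].$$
The measure $\mathbb Q$ does not depend on $\Lambda_0$. Integrating the Gaussian factor gives
$$\int h_1(t)\,d\Lambda_0\le Kt^{-1/2}\,\mathbb E_{\mathbb Q}\big[e^{K\bar X-(\bar X-X_t)/2};\ \mathcal A_t\le K\big]. \tag{28}$$

*Step 3: Decomposition at the maximum.* For $t\ge1$, divide $[0,t]$ into intervals $[s_j,s_{j+1}]$ of lengths between $1/2$ and $1$. Let $O_j$ be the oscillation of $X$ on the $j$th interval, and put
$$U_j=2\max_{[0,s_j]}X-X_0-X_{s_j},\qquad U_j'=2\max_{[s_{j+1},t]}X-X_{s_{j+1}}-X_t.$$
If $\bar X$ is attained in the $j$th interval and $\mathcal A_t\le K$, then
$$\bar X\le O_j+K,\qquad U_j\le\bar X-X_0+O_j,\qquad U_j'\le\bar X-X_t+O_j.$$

Under $\mathbb Q$, the variables $O_j,U_j,U_j'$ are independent. By Pitman's theorem [18], $U_j$ and $U_j'$ are distributed as the norm of a three-dimensional Brownian motion at times $s_j$ and $t-s_{j+1}$. The expectation in (28) is therefore at most
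$$K\sum_j\mathbb E_{\mathbb Q}e^{KO_j}\;\mathbb E_{\mathbb Q}e^{-U_j/2}\;\mathbb E_{\mathbb Q}e^{-U_j'/2}\le K\sum_j\langle s_j\rangle^{-3/2}\langle t-s_{j+1}\rangle^{-3/2}\le Kt^{-3/2}.$$
With (27) and (28), this gives $\int_{\mathcal R}h(t)\le K\langle t\rangle^{-2}$.

*Step 4: Removing the average.* The locally bounded function $h$ solves
$$\big(\tfrac12\partial_X^2+\mathcal Y\big)h=0,\qquad \mathcal Y=-\partial_t+(\Lambda-\psi)\partial_X-e^{2X}\partial_\Lambda,$$
in the sense of distributions. This follows by truncating the coefficients and the terminal function and passing to the limit.

The fields $\partial_X$, $\mathcal Y$ and $[\partial_X,\mathcal Y]$ span $\mathbb R^3$ at every point. By Hörmander's theorem [19], all distributional solutions are smooth. The closed graph theorem then shows that evaluation at an interior point is continuous on the space of $L^1$ solutions. The operator is invariant under time shifts, so for $t\ge2$,
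$$h(t,\Lambda_0,X_0)\le K\int_{t-1}^{t+1}\!\int_{\mathcal R}h\le K/t^2.$$

Next, stop $e^{2X}$ when it first reaches or exceeds a level $\varrho>0$ after time $t$. Its drift is at most $Ke^{2X}$, so
$$\varrho\,\mathbb P\big(e^{2X_s}\ge\varrho\text{ for some }s\ge t\big)\le h(t)+K\int_t^\infty h(s)\,ds\le K/t.$$
Summing over the followers proves both upper bounds.

*Step 5: Lower bounds.* Consider the pair formed by agent $1$ and the stated follower. Then $q=d=1$ and $\mathcal B\subset\{y=0\}$. For any $\theta>0$, the reference orbit is global and avoids $\mathcal B$.

Suppose its gain never enters $\mathcal S$. Then the gain is bounded, so $y^0$ is square integrable. But $\lambda\ge0$ along the orbit, so $|y^0|$ increases whenever it is sufficiently small. It is thus bounded away from zero, a contradiction. The datum therefore lies in $\mathcal D$, and Theorem 4.1 applies. ∎

**Remark 5.1.** Both the noise and the initial instability matter here. If $\nu=0$ and (U) is used, then $(\lambda^{(i)})^2+a_{i1}B^4P^3\xi_i^2$ is conserved and convergence is exponential. If $\nu>0$ but all $\lambda^{(i)}(c_i(0))<0$, comparison with geometric Brownian motion gives $\mathcal T_r$ an exponential tail.

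## VI. Conclusion

Under common noise $\nu x_i\,dw$, every regular adaptive protocol that converges without noise has infinite mean settling time from almost every initial condition with destabilizing gains. Its m.s. error cannot decay faster than $t^{-2}$, and the protocols of [1] attain this order for scalar agents on directed stars. An exponential m.s. rate from such initial conditions requires leaving this class of protocols, as the weight $e^{\gamma t}$ of [1] does.

The constants in the lower bounds depend on the data and may be very small for weak noise. The results do not cover noise matrices other than multiples of the identity, observer-based protocols or nonsmooth feedback. These cases, and matching upper bounds on general graphs, remain open.
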